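# Random Dendrograms for Diffusion at All Time Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion-based clustering rests on the idea that running a random walk for longer reveals coarser levels of a hierarchy. Existing guarantees confirm this for well-separated clusters, during certain intervals of time. We determine how far it holds for arbitrary data. For every irreducible Markov chain on $n$ points, we construct one random dendrogram whose level $t$ separates any two points with probability proportional to their diffusion distance at time $t$, up to a factor $O(\log n\sqrt{\log\log n})$. This holds for all pairs and all times at once. We show that some reversible chains force a factor $\Omega(\log n)$. For the $\ell^1$ diffusion distance the optimal factor is $(\log n)^{3/2+o(1)}$, and for a general decreasing family of metrics it is $(\log n)^{2+o(1)}$. It follows that some Markov chains have no grand coupling that is pairwise maximal up to a universal constant.

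## 1 Introduction

A random walk on a dataset forgets fine distinctions first and coarse ones last. Diffusion distances [CL06] measure what remains after $t$ steps, and $t$ is widely treated as a level in a hierarchy of clusterings. This view underlies diffusion-based cluster analysis [MM19] and is closely related to harmonic analysis on partition trees [GNC10].

Murphy and Polk [MP21] made it precise through the Multiscale Environment for Learning by Diffusion (MELD). Their model assigns an interval of time to each sufficiently well-separated clustering. It says nothing between these intervals, and the intervals can all be empty. This happens in their experiments on overlapping Gaussians and on a hyperspectral image, although diffusion finds meaningful multiscale structure in both. They also point out that multiscale structure need not be hierarchical.

This leaves a basic question. *Without any assumption on the data, is the geometry produced by diffusion across all times that of a hierarchy?* A single dendrogram cannot describe data such as a uniformly sampled circle, where no cut is preferred. We therefore allow the dendrogram to be random, and ask that its probabilities of separation reproduce the diffusion distances.

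### 1.1 Major Contributions

Our first contribution is a positive answer for every dataset. One random dendrogram reproduces the diffusion distances at all times, with a polylogarithmic loss. The loss does not depend on eigengaps, degrees, the mixing time or the range of the distances. When MELD clusterings exist, they appear with small error as levels of this dendrogram.

Our second contribution is a family of lower bounds that determine the exponent of the loss. It is $1$ for the usual diffusion distance, $3/2$ for the $\ell^1$ diffusion distance, and $2$ for arbitrary decreasing families of metrics. Thus diffusion can carry structure that no mixture of hierarchies captures up to a constant, but it is more hierarchical than monotonicity alone explains. The upper and lower bounds differ by powers of $\log\log n$, a gap that we do not close.

### 1.2 Notation and Outline

Throughout, $X$ has at most $n$ points, $n$ exceeds a sufficiently large absolute constant, and $c,C>0$ are absolute constants. We put $q=\lceil\log_2\log_2 n\rceil$. For a pair $e=\{x,y\}$ and $f:X\to\mathbb R$, we write $f[e]=|f(x)-f(y)|$. A partition *splits* $e$ if $x$ and $y$ lie in different cells.

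Section 2 gives background. Section 3 states the main theorem and its consequences. Section 4 proves the upper bounds, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Background

### 2.1 Background on Diffusion Distances

Let $\mathbf P$ be an irreducible transition matrix on $X$ with stationary distribution $\pi$. For integers $t\ge0$, define
$$
D^{(2)}_t(x,y)=\|\mathbf P^t(x,\cdot)-\mathbf P^t(y,\cdot)\|_{\ell^2(1/\pi)},\qquad 
D^{(1)}_t(x,y)=\|\mathbf P^t(x,\cdot)-\mathbf P^t(y,\cdot)\|_{1}.
$$
The first is the diffusion distance of [CL06]. The second is studied in [LC16] and is the natural one for nearly reducible chains. Both are non-increasing in $t$, because $v\mapsto v\mathbf P$ is a contraction in both norms.

At any one time, both distances embed isometrically in $L^1$. Each is therefore exactly proportional to the separation probability of a random partition (see [Cha02, KT02] for such roundings). The difficulty is to make the partitions at different times nested.

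### 2.2 Background on the MELD Data Model

Fix $\epsilon<1/\sqrt n$. MELD associates to a clustering a stochastic matrix $\mathbf S^\infty$, the limit of the powers of its stochastic complement. Row $x$ of $\mathbf S^\infty$ depends only on the cluster of $x$ and is supported on that cluster. The clustering also has an interval $\mathcal I_\epsilon$ during which $\|\mathbf P^t-\mathbf S^\infty\|_\infty<\epsilon$ [Mey89, MP21]. Hence, for $t\in\mathcal I_\epsilon$,
$$
D_t^{(1)}<2\epsilon\ \text{ within clusters},\qquad D_t^{(1)}>2-2\epsilon\ \text{ between clusters}. \tag{1}
$$

**Proposition 2.1.** *If $\mathcal C_t$ and $\mathcal C_{t'}$ are MELD clusterings at times $t\le t'$, then $\mathcal C_t$ refines $\mathcal C_{t'}$.*

*Proof.* If $x,y$ share a cluster of $\mathcal C_t$, then $D^{(1)}_{t'}(x,y)\le D^{(1)}_t(x,y)<2\epsilon<2-2\epsilon$. By (1), they share a cluster of $\mathcal C_{t'}$. ∎

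So the hierarchical hypothesis in [MP21, Section 3.2] always holds. Any non-hierarchical structure in a diffusion must lie outside the MELD model.

## 3 A Hierarchical Model for Diffusion on Arbitrary Data

**Definition 3.1.** A *dendrogram* is a sequence $(\mathcal C_t)_{t\ge0}$ of partitions of $X$ in which $\mathcal C_t$ refines $\mathcal C_{t+1}$. For a finite measure $\nu$ on dendrograms, let $\rho_t(e)=\nu\{\mathcal C_t\text{ splits }e\}$. The *hierarchical distortion* of a non-increasing family of pseudometrics $(d_t)$ is the least $\alpha$ for which some $\nu$ satisfies
$$
d_t(e)\le\rho_t(e)\le\alpha\, d_t(e)\qquad\text{for all pairs } e \text{ and all } t. \tag{2}
$$

After normalization, $\nu$ is the law of a random dendrogram. Let $\alpha_2(n)$ and $\alpha_1(n)$ be the suprema of the hierarchical distortions of $(D_t^{(2)})$ and $(D_t^{(1)})$ over irreducible chains on $n$ states. Let $\alpha_\infty(n)$ be the supremum over all non-increasing families of pseudometrics on $n$ points.

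**Theorem 3.1.** *The following bounds hold.*

*(a)* $\quad c\log n\le\alpha_2(n)\le C\log n\,\sqrt{\log\log n}$.

*(b)* $\quad c\,\dfrac{\log^{3/2}n}{\log\log n}\le\alpha_1(n)\le C\log^{3/2}n\,\sqrt{\log\log n}$.

*(c)* $\quad c\log^2n\le\alpha_\infty(n)\le C\log^2n\,\log\log n$.

*The lower bounds in (a) and (b) already hold for reversible aperiodic chains.*

We will use two elementary facts. Hierarchical distortion does not increase when we restrict to a subset of points or times. Also, the property (2) passes to pointwise limits of the family $(d_t)$. Indeed, after discarding the dendrogram that splits nothing, $\nu$ has mass at most $\alpha\sum_e d_0(e)$. The space of dendrograms is compact, and each event "$\mathcal C_t$ splits $e$" is open and closed, so we may take a weak limit. In particular, it suffices to prove upper bounds for $t\le T$, uniformly in $T$.

### 3.1 Applications to Multiscale Clustering

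**Corollary 3.1.** *Let $p\in\{1,2\}$ and $r>0$. Every irreducible chain has a random dendrogram such that, for all $x,y,t$,*
$$
e^{-\alpha_p(n)D^{(p)}_t(x,y)/r}\le\mathbb P(x,y\text{ share a cell of }\mathcal C_t)\le e^{-D^{(p)}_t(x,y)/r}.
$$
*For $p=1$ and $r=1/\log n$, every MELD clustering agrees with $\mathcal C_t$, at each $t$ in its interval and on each given pair, with probability at least $1-\max\{1/n,\ 2\epsilon\,\alpha_1(n)\log n\}$.*

*Proof.* Sample a Poisson process of dendrograms with intensity $\nu/r$, and take their common refinement at each level. The pair $e$ is unsplit at level $t$ with probability $e^{-\rho_t(e)/r}$. The last assertion follows from (1). ∎

Since $\epsilon<1/\sqrt n$, this error tends to zero. The dendrogram does not use the latent clusterings, and its guarantee remains in force when there are none.

A *grand coupling* runs copies of the chain from all starting points on one probability space. Two copies are *coupled by time $t$* if they agree at all times from $t$ on.

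**Corollary 3.2.** *There is a reversible chain on $n$ states with the following property. Every grand coupling, Markovian or not, has a pair $x,y$ and a time $t$ with*
$$
\mathbb P(x,y\text{ are not coupled by time }t)>c\,\frac{\log^{3/2}n}{\log\log n}\,D_t^{(1)}(x,y).
$$

*Proof.* Being coupled by time $t$ defines a random dendrogram. By the coupling inequality, it splits $x,y$ with probability at least $D_t^{(1)}(x,y)/2$. Apply Theorem 3.1(b). ∎

By contrast, any one pair can be coupled optimally at all times [Gri75], and all pairs can be coupled within a factor $2$ at any one time [KT02, AS19]. One-dimensional Brownian motion has a grand coupling whose pairwise coupling times are within a constant factor of optimal [LA19].

### 3.2 Comparison to Related Models

Hashemian [Has26] applies single linkage to a diffusion distance and relates the result to the density cluster tree through metastability. Theorem 3.1 assumes no metastability, and the levels of its dendrogram are the diffusion times themselves. Probabilistic tree embeddings [Bar96, FRT04] approximate one metric, whereas (2) requires level $t$ to approximate the $t$-th member of a family.

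The closest earlier work concerns graphs under edge deletions, since diffusion distances increase when time is read backward. Building on [CZ20], Forster, Goranci and Henzinger [FGH21] maintain tree embeddings by splitting clusters. Their expected stretch is $O(\log^2n\log(nW))$, where $W$ is the largest edge weight. We borrow the idea of charging a split to the shrinking of a cluster. More recent work includes [TLD26] and, for points arriving online, [CH26].

By Theorem 3.1(c), no method that produces nested partitions from monotonicity alone can do better than $\log^2n$. Parts (a) and (b) pass this barrier by using the martingale structure of diffusion.

## 4 Construction of the Random Dendrogram

In this section time runs backward. A *refining sequence* is a finite sequence of partitions $\mathcal Q_1,\dots,\mathcal Q_J$, each refining its predecessor. For a measure $\nu$ on such sequences, we again write $\rho_s(e)=\nu\{\mathcal Q_s\text{ splits }e\}$.

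The main step is a procedure that receives functions $f_1,f_2,\dots$ and separates each pair according to the largest difference seen so far. Roughly, each pair pays for its large differences once, and for only $O(q\log^2n)$ of its small ones. We then apply this procedure to randomly rescaled martingale increments.

For a function $f$ and a pair $e$, let $I_e=[\min_e f,\max_e f)$. Thus $u\in I_e$ exactly when the partition $\{f\le u\},\{f>u\}$ splits $e$. Let $U$ be a finite union of bounded intervals of the form $[a,b)$. To *collapse* $U$ is to replace $f$ by $f-|U\cap(-\infty,f]|$. This composes $f$ with a non-decreasing $1$-Lipschitz map and reduces $f[e]$ by $|U\cap I_e|$.

### 4.1 Choosing a Threshold

The first lemma is a region-growing argument in the manner of Seymour [Sey95] and Indyk [Ind01]. For $A\subset X$, $f:A\to\mathbb R$ and $z\in A$, let $A_u(z)$ be whichever of $\{f\le u\}$ and $\{f>u\}$ contains $z$. Put
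$$
p_u(z)=\log\frac{|A|}{|A_u(z)|},\qquad p_u(\{x,y\})=p_u(x)+p_u(y).
$$

**Lemma 4.1.** *Suppose $\max_Af-\min_Af>w>0$, and give the pairs in $A$ weights $\beta_e\ge0$. There is $u\in[\min_A f,\max_A f)$ with*
$$
w\sum_{e:\,u\in I_e}\beta_e\le12q\sum_e\beta_e\,f[e]\,p_u(e).
$$

*Proof.* We prove an integrated inequality, so finitely many thresholds may be ignored. After a translation and possibly a change of sign, $0$ is a median of $f$ and $\max f>w/2$. For $u\in[0,w/2]$, the fraction $m(u)$ of $A$ on which $f>u$ lies in $[1/n,1/2]$. So $-\log m(u)$ is non-decreasing, with values in $[\log2,\log n]$.

Divide $[0,w/2]$ into $q$ intervals of length $h=w/(2q)$. On one of them, say $[u_0,u_0+h]$, the function $-\log m$ at most doubles. Put $\ell=-\log m(u_0)$. Let $\varphi(u)=e^{3\ell(u-u_0)/h}$ on this interval and $\varphi=0$ elsewhere, and set $\Phi(z)=\int p_u(z)\varphi(u)\,du$.

On the interval, every $z$ has $p_u(z)\ge m(u)\ge e^{-2\ell}$. Hence
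$$
\Phi(z)\ge e^{-2\ell}\,h\,\frac{e^{3\ell}-1}{3\ell}\ge\frac h3 .
$$
If $v$ is in the interval and $v<f(z)$, then $p_u(z)\ge\ell$ on $[u_0,v]$, so $\Phi(z)\ge h(\varphi(v)-1)/3$. Adding the two bounds gives $\varphi(v)\le6\Phi(z)/h$ for all $v<f(z)$.

Taking $z$ to be the upper end of $e$, we obtain
$$
w\int_{I_e}\varphi\le12q\,f[e]\int p_u(e)\varphi(u)\,du .
$$
Multiply by $\beta_e$, sum over $e$, and choose a threshold at which the inequality holds pointwise. ∎

### 4.2 The Splitting Procedure

A *test* $a=(e_a,s_a)$ consists of a pair and an index $s_a\le J$.

**Lemma 4.2.** *Let $w_0>0$ and $w_i=2^{-i}w_0$ for $0\le i\le N$. Suppose we are given functions $f_1,\dots,f_J$ on $X$, finitely many tests with weights $\beta_a\ge0$, and numbers $b_j(a)\ge0$. There are a measure $\nu$ on refining sequences, of mass at most $4w_0$, and functions $k_j:X\to[0,\infty)$ with $\sum_jk_j(z)\le(N+1)\log n$, such that:*

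*(a) $\rho_s(e)\ge\min\{w_0,\max_{j\le s}f_j[e]\}-w_N$ for all $e,s$.*

*(b) $\rho_s(e)=0$ whenever $f_j[e]=0$ for all $j\le s$.*

*(c) Writing $k_j(\{x,y\})=k_j(x)+k_j(y)$,*
$$
\sum_a\beta_a\rho_{s_a}(e_a)\le\sum_a\beta_a\sum_{j\le s_a}\Big(2f_j[e_a]\,\mathbf 1_{\{f_j[e_a]>b_j(a)\}}+96q\,b_j(a)\,k_j(e_a)\Big).
$$

*For fixed tests and weights, the construction is Borel, and $k_j$ depends only on $(f_l,b_l)_{l\le j}$.*

*Proof.* We maintain partitions $\mathcal A_0,\dots,\mathcal A_N$, each refining its predecessor and all initially equal to $\{X\}$. In round $j$, a test is *active* if $s_a\ge j$. An active test is *heavy* if $f_j[e_a]>b_j(a)$ and *light* otherwise.

Round $j$ starts with the working function $f=f_j$ and with $k_j=0$. For $i=0,\dots,N$ in turn, it processes each cell $A$ of $\mathcal A_i$ as follows.

1. Among the tests with both ends in $A$, let $B(u)$ be the total weight of the heavy ones with $u\in I_{e_a}$, and let $S(u)$ be that of the light ones. Collapse $U=\{B>S\}$ in $f|_A$. Afterward, $B\le S$ everywhere.
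2. If $\max_Af-\min_Af>w_i$, apply Lemma 4.1 with $w=w_i$ and the weights of the light tests in $A$. Take $u$ to be the least value of $f$ on $A$ that satisfies its conclusion. Divide $A$ at $u$, and refine $\mathcal A_{i+1},\dots,\mathcal A_N$ accordingly. Add $p_u(z)$ to $k_j(z)$ for $z\in A$. Then process both parts, starting from step 1.

This terminates because cells shrink. Each division at level $i$ decreases the logarithm of the size of the cell of $z$ in $\mathcal A_i$ by $p_u(z)$. Hence $\sum_jk_j(z)\le(N+1)\log n$.

Let $\mathcal A_i^j$ be the partition after round $j$. In that round, let $f^{(i)}$ and $f^{(i+1)}$ be the working function before and after level $i$, and put $h_{j,i}=f^{(i)}-f^{(i+1)}$. If $\mathcal A_i^j$ does not split $e$, then both ends of $e$ underwent the same collapses. Therefore
$$
h_{j,i}[e]=f^{(i)}[e]-f^{(i+1)}[e],\qquad f^{(i+1)}[e]\le w_i. \tag{3}
$$

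For $0\le i\le N$ and $\tau\in[0,2w_i)$, define a refining sequence as follows. Its $s$-th partition is the common refinement of $\mathcal A_i^s$ and the level sets of the functions $\lfloor(h_{j,i}-\tau)/(2w_i)\rfloor$, $j\le s$. Let $\nu$ be the sum over $i$ of the images of Lebesgue measure in $\tau$. Its mass is at most $4w_0$.

Write $\rho^i_s$ for the contribution of level $i$. If $\mathcal A_i^s$ splits $e$, then $\rho_s^i(e)=2w_i$. Otherwise
$$
\min\Big\{2w_i,\max_{j\le s}h_{j,i}[e]\Big\}\le\rho_s^i(e)\le\sum_{j\le s}h_{j,i}[e]. \tag{4}
$$

*Proof of (a).* Since $\rho_s$ increases with $s$, it suffices to bound $\rho_j(e)$ in terms of $f_j[e]$. Let $i^*$ be the first level at which $\mathcal A^j_i$ splits $e$, or $N+1$ if there is none. If $i^*=0$ or $h_{j,0}[e]\ge2w_0$, then $\rho_j(e)\ge2w_0$. Otherwise (3) gives $h_{j,i}[e]\le2w_i$ for all $i<i^*$, and so
$$
f_j[e]=\sum_{i<i^*}h_{j,i}[e]+f^{(i^*)}[e]\le\sum_{i<i^*}\rho_j^i(e)+w_{i^*-1}.
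$$
The last term equals $\rho_j^{i^*}(e)$ if $i^*\le N$, and it equals $w_N$ otherwise.

*Proof of (b).* Two points with equal values in a common cell are never divided, and their values remain equal. By (4), they contribute nothing.

*Proof of (c).* We bound the two kinds of contribution separately.

First consider the levels that do not split $e_a$ by round $s_a$. By (3) and (4), they contribute at most the total reduction of $f[e_a]$ in those collapses for which $a$ is active and lies inside the processed cell. In one collapse, the weighted reduction is $\int_U(B+S)\le2\int_UB$, which is twice the weighted reduction of the heavy tests. Once a pair is split at the current level, it is never again inside a processed cell in that round. So a heavy test is reduced by at most $f_j[e_a]$ in round $j$. This gives the first term in (c).

Next consider the levels that do split $e_a$. A division at level $i$ can newly split a pair only at levels $i,\dots,N$, which have total mass at most $4w_i$. Its weighted cost to the active tests is therefore at most
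$$
4w_i\big(B(u)+S(u)\big)\le8w_iS(u)\le96q\sum_{a\text{ light in }A}\beta_a\,b_j(a)\,p_u(e_a).
$$
Here we used Lemma 4.1 and the bound $f[e_a]\le f_j[e_a]\le b_j(a)$ for light tests. Summing over all divisions gives the second term. ∎

### 4.3 Performance Guarantees for Martingales

We use one published inequality, due to Davis [Dav70]. There is an absolute constant $C_D\ge1$ such that every martingale with $G_0=0$ satisfies
$$
\mathbb E|G_s|\le C_D\,\mathbb E\Big(\sum_{j\le s}(G_j-G_{j-1})^2\Big)^{1/2}.
$$
Put $c_0=1/(4C_D)$. Let $\Gamma=2^\gamma$ be the power of two with $n^4\le\Gamma<2n^4$.

The next lemma lets us treat one range of distances, and one weighting of the tests, at a time.

**Lemma 4.3.** *Let $d_1\le\dots\le d_J$ be pseudometrics. Suppose that for each $\delta>0$, and each choice of weights $\beta_a\ge0$ on the tests with $\delta/\Gamma<d_{s_a}(e_a)\le\Gamma^2\delta$, there is a measure of mass at most $4\Gamma^2\delta$ such that:*

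*(i) $\rho_s(e)\ge c_0d_s(e)$ whenever $\delta\le d_s(e)\le\Gamma\delta$;*

*(ii) $\rho_s(e)=0$ whenever $d_s(e)\le\delta/\Gamma$;*

*(iii) $\sum_a\beta_a\rho_{s_a}(e_a)\le\alpha\sum_a\beta_ad_{s_a}(e_a)$.*

*Then some measure satisfies $c_0d_s\le\rho_s\le(3\alpha+8)d_s$ for all $s$.*

*Proof.* Fix $\delta$. The measures satisfying the mass bound, (i) and (ii) form a compact convex set. By the minimax theorem, one of them, $\nu_\delta$, satisfies $\rho_s(e)\le\alpha d_s(e)$ whenever $d_s(e)\le\Gamma^2\delta$.

Add the measures $\nu_{\Gamma^k}$ over the finitely many $k\in\mathbb Z$ for which some distance lies in $[\Gamma^k,\Gamma^{k+1})$. Consider a distance $d$ in this range. The lower bound follows from (i). Indices above $k+1$ contribute zero by (ii). The indices $k-1,k,k+1$ contribute at most $\alpha d$ each. The indices below $k-1$ have total mass at most $8\Gamma^k\le8d$. Zero distances are covered by (ii). ∎

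Now let $(M_j(x))_{0\le j\le J}$, $x\in X$, be martingales for one filtration $(\mathcal F_j)$ on a finite probability space, with $M_0=0$. For $e=\{x,y\}$, put
$$
G_j(e)=M_j(x)-M_j(y),\qquad \Delta_j(e)=G_j(e)-G_{j-1}(e),\qquad d_s(e)=\mathbb E|G_s(e)|.
$$
The pseudometrics $d_s$ are non-decreasing in $s$.

**Proposition 4.1.** *Let $\delta>0$ and $3\le H\le2n^3$. Suppose that*
$$
\mathbb E\,G_s(e)^2\le H\max\{d_s(e),\delta/\Gamma\}^2\qquad\text{whenever }d_s(e)\le\Gamma^2\delta. \tag{5}
$$
*Then the hypothesis of Lemma 4.3 holds at this $\delta$, with $\alpha=C\log n\sqrt{q\log(1+H)}$.*

*Proof.* Rescale so that $\delta=1$, and fix the weights. For each pair $e'$, let $s_0(e')$ be the last $s\geq 0$ with $d_s(e')\le1/\Gamma$. Obtain $g_j$ from the function $M_j-M_{j-1}$ by collapsing the union of the intervals $I_{e'}$ with $s_0(e')\ge j$. Then $g_j[e]=0$ if $j\le s_0(e)$. In general,
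$$
|\Delta_j(e)|-\sum_{e':\,s_0(e')\ge j}|\Delta_j(e')|\le g_j[e]\le|\Delta_j(e)|. \tag{6}
$$

Let $\omega_1,\dots,\omega_J$ be independent of each other and of $\mathcal F_J$, with $\mathbb P(\omega_j>v)=v^{-2}$ for $v\ge1$. Such multipliers are a standard way to turn an $\ell^2$ norm into a maximum; see [And17]. Put
$$
\theta=\Big(\frac{\log(1+H)}{q\log^2n}\Big)^{1/2}\le1 .
$$
Apply Lemma 4.2 with
$$
w_0=\Gamma^2,\qquad N=3\gamma,\qquad f_j=\omega_jg_j,\qquad b_j(a)=\theta\big(d_{s_a}(e_a)+|G_j(e_a)|\big).
$$
Let $\nu$ be the expectation of the resulting random measure. The mass bound and (ii) are immediate.

*Proof of (i).* Suppose $d=d_s(e)\in[1,\Gamma]$, and put $R=(\sum_{j\le s}g_j[e]^2)^{1/2}$. Martingale increments are orthogonal. So (5), (6), the triangle inequality in $\ell^2$ and Davis's inequality give
$$
\mathbb ER\ge\frac d{C_D}-\frac{n^2\sqrt H}\Gamma,\qquad \mathbb ER^2\le Hd^2 .
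$$
Conditionally on $\mathcal F_J$ and for $R>0$,
$$
\mathbb P\Big(\max_{j\le s}f_j[e]\ge R\Big)=1-\prod_{j\le s}\Big(1-\frac{g_j[e]^2}{R^2}\Big)\ge\frac12 .
$$
Since $\min\{w_0,R\}\ge R-R^2/w_0$ and $w_N=1/\Gamma$, Lemma 4.2(a) yields
$$
\rho_s(e)\ge\frac12\Big(\frac d{C_D}-\frac{n^2\sqrt H+Hd}\Gamma\Big)-\frac1\Gamma\ge c_0d .
$$

*Proof of (iii).* Fix a test $(e,s)$, put $d=d_s(e)$, and drop $e$ from the notation. We bound the expectations of its two terms in Lemma 4.2(c).

For the first term, note that $\mathbb E[\omega\mathbf 1_{\{\omega>v\}}]=2/\max\{1,v\}$. Averaging over $\omega_j$ bounds $f_j[e]\mathbf 1_{\{f_j[e]>b_j\}}$ by
$$
\frac{2\Delta_j^2}{\max\{|\Delta_j|,b_j\}}\le\frac2\theta\cdot\frac{\Delta_j^2}{\max\{|\Delta_j|,d+|G_j|\}}\le\frac6\theta\cdot\frac{\Delta_j^2}{d+|G_{j-1}|+|\Delta_j|}. \tag{7}
$$
Let $F(u)=(d+|u|)\log(1+|u|/d)-|u|$, so that $F''(u)=1/(d+|u|)$. By Taylor's theorem,
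$$
F(G_j)-F(G_{j-1})-F'(G_{j-1})\Delta_j\ge\frac{\Delta_j^2}{2(d+|G_{j-1}|+|\Delta_j|)} .
$$
Hence the expected sum of (7) over $j\le s$ is at most $12\,\mathbb EF(G_s)/\theta$. Jensen's inequality for the probability measure $|G_s|\,d\mathbb P/d$ gives
$$
\mathbb EF(G_s)\le\mathbb E\big[|G_s|\log(1+|G_s|/d)\big]\le d\log\big(1+\mathbb EG_s^2/d^2\big)\le d\log(1+H).
$$

For the second term, $k_j$ is measurable with respect to $\mathcal F_j$ and the multipliers. Given these, the conditional expectation of $|G_s|$ is at least $|G_j|$. Therefore
$$
\mathbb E\sum_{j\le s}b_jk_j(e)\le\theta\,\mathbb E\Big[(d+|G_s|)\sum_{j\le s}k_j(e)\Big]\le4\theta(N+1)(\log n)\,d .
$$

Together, these prove (iii) with $\alpha\le C(\theta^{-1}\log(1+H)+\theta q\log^2n)$. Our choice of $\theta$ gives the stated value. ∎

A change of density always supplies (5) with a polynomial $H$.

**Lemma 4.4.** *For each $\delta>0$, there is another martingale family with the same pseudometrics $d_s$ that satisfies (5) with $H=2n^3$.*

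*Proof.* Rescale so that $\delta=1$. For each pair $e$ and integer $-\gamma\le i\le2\gamma$, let $s(e,i)$ be the last $s\ge0$ with $d_s(e)\le2^i$. Put
$$
Y=1+\sum_{e,i}2^{-i}|G_{s(e,i)}(e)| .
$$
There are $O(n^2\log n)$ terms, so $\mathbb EY\le n^3$. Let $Z_j=\mathbb E[Y\mid\mathcal F_j]/\mathbb EY$. Under the probability measure with density $Y/\mathbb EY$, the processes $M'_j=M_j/Z_j$ are martingales, and $\mathbb E'|G'_s(e)|=d_s(e)$.

If $d_s(e)\le2^i$, then $s\le s(e,i)$, so $Z_s\ge n^{-3}2^{-i}|G_s(e)|$. Thus $|G'_s(e)|\le n^32^i$. The least admissible $i$ has $2^i\le2\max\{d_s(e),1/\Gamma\}$, and (5) follows. ∎

### 4.4 Proof of the Upper Bounds in Theorem 3.1

Fix a horizon $T$.

*Part (a).* On row vectors, the quadratic forms
$$
\|v\mathbf P^T\|_{\ell^2(1/\pi)}^2\qquad\text{and}\qquad\|v\mathbf P^t\|_{\ell^2(1/\pi)}^2-\|v\mathbf P^{t+1}\|_{\ell^2(1/\pi)}^2
$$
are positive semidefinite. Write each as a sum of squares of linear forms, and list these forms in order of decreasing time. We obtain functions $g_1,\dots,g_J$ and a non-increasing index $s(t)$ with
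$$
D_t^{(2)}(e)^2=\sum_{j\le s(t)}g_j[e]^2\qquad(t\le T).
$$
Let $M_s=\sum_{j\le s}\xi_jg_j$, with independent uniform signs $\xi_j$. Then $\mathbb EG_s^4\le3(\mathbb EG_s^2)^2$, so Hölder's inequality gives $\mathbb EG_s^2\le3d_s^2$. Thus $D_t^{(2)}/\sqrt3\le d_{s(t)}\le D_t^{(2)}$, and (5) holds with $H=3$ for every $\delta$. Apply Proposition 4.1 and Lemma 4.3, and set $\mathcal C_t=\mathcal Q_{s(t)}$, where $\mathcal Q_0=\{X\}$.

*Part (b).* Let $(V_t)$ be the stationary chain. For $j=T+1-t$, put $\mathcal F_j=\sigma(V_t,\dots,V_T)$ and
$$
M_j(x)=\frac{\mathbf P^t(x,V_t)}{\pi(V_t)}-1 .
$$
Given $V_{t+1},\dots,V_T$, the state $V_t$ equals $u$ with probability $\pi(u)\mathbf P(u,V_{t+1})/\pi(V_{t+1})$. So these are martingales of mean zero, and $d_j=D_t^{(1)}$. Apply Lemma 4.4 and Proposition 4.1 at each $\delta$, and then Lemma 4.3.

*Part (c).* Reverse time to get pseudometrics $d_1\le\dots\le d_J$, and verify the hypothesis of Lemma 4.3 with $\delta$ rescaled to $1$. Use Lemma 4.2 with $w_0=\Gamma^2$ and $N=3\gamma$. For each $s$, run one round for each function $d_s(z,\cdot)$, $z\in X$, after collapsing the intervals of all pairs with $d_s\le1/\Gamma$. Retain the partitions at the end of each such group of rounds.

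Each of these functions has $f[e]\le d_s(e)$, and $f[e]\ge d_s(e)-n^2/\Gamma$ when $z\in e$. So (i) and (ii) hold. With $b_j(a)=d_{s_a}(e_a)$, every active test is light, and (iii) holds with $\alpha=Cq\log^2n$. ∎

## 5 Diffusions That Are Far from Hierarchical

The examples proceed in stages. In each stage, two copies of a line are peeled apart, one length scale at a time. This forces cuts at every scale, as in the diamond graphs of [GNRS04]. Between stages the line is unfolded, which makes most of the earlier cuts useless.

### 5.1 An Inequality for Nested Partitions

Fix integers $N,L\ge1$. For $0\le r\le L$, *line $r$* has vertices $0,\dots,\Lambda_r$, where $\Lambda_r=3^{N+r}$. Its edge $v$ joins $v$ and $v+1$. Fold line $r$ onto line $r-1$ by
$$
\phi(3k)=k,\qquad\phi(3k+1)=k+1,\qquad\phi(3k+2)=k .
$$
Edge $v$ is mapped onto edge $\lfloor v/3\rfloor$.

Let $Y=\{\pm1\}^L\times\{0,\dots,\Lambda_L\}$. For $(\sigma,u)\in Y$, put $u_r=\phi^{L-r}(u)$. The *steps* are the pairs $(r,i)$ with $1\le r\le L$ and $1\le i\le N$, in lexicographic order. The *blocks* at step $(r,i)$ are the intervals of line $r$ between consecutive multiples of $3^{r+i}$.

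Two points are *tied* at step $(r,i)$ if they have the same $u_r$ and the same $\sigma_1,\dots,\sigma_{r-1}$, and if either they have the same $\sigma_r$ or $u_r$ is a multiple of $3^{r+i}$. Points tied at one step are tied at all earlier steps.

Let $d=(d_{r,i})$ be pseudometrics on $Y$ such that $d_{r,i}$ vanishes on the pairs tied at step $(r,i)$. Then $d_{r,i}$ may be regarded as a pseudometric on $2^r$ copies of line $r$, indexed by $\sigma_1,\dots,\sigma_r$. Define
$$
\mathrm{Ver}_{r,i}(d)=3^{-(r+i)}\operatorname*{avg}_{\sigma\in\{\pm1\}^{r-1},\ 0\le v<\Lambda_r}d_{r,i}\big((\sigma,+1,v),(\sigma,-1,v)\big).
$$
Let $\mathrm{Hor}(d)$ be the average of $d_{L,N}\big((\sigma,u),(\sigma,u+1)\big)$ over all $\sigma$ and $0\le u<\Lambda_L$.

**Lemma 5.1.** *If a measure on refining sequences satisfies $d\le\rho\le\alpha d$ at every step, then*
$$
\sum_{r,i}\mathrm{Ver}_{r,i}(d)\le5\alpha\,\mathrm{Hor}(d).
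$$

*Proof.* Almost every sequence leaves tied pairs unsplit. By linearity, it suffices to prove $\sum\mathrm{Ver}_{r,i}\le5\,\mathrm{Hor}$ for the splitting indicators of one such sequence $(\mathcal Q_{r,i})$.

Call an edge of a copy of line $r$ *cut* if $\mathcal Q_{r,N}$ splits its ends. A *run* is a maximal interval of cut edges in one copy. Let $z_r$ and $R_r$ be the numbers of cut edges and of runs, each divided by $2^r\Lambda_r$. Set $z_0=R_0=0$, and note that $z_L=\mathrm{Hor}$.

Each cut edge of stage $r-1$ lifts to three consecutive cut edges on each of two copies. The lifted edges have density $z_{r-1}$, and their runs have density $R_{r-1}/3$. Each further cut edge adds at most one run. Hence $z_r\ge z_{r-1}$ and
$$
R_r\le\tfrac13R_{r-1}+z_r-z_{r-1},\qquad\text{so}\qquad\sum_rR_r\le\tfrac32z_L. \tag{8}
$$

Fix $r$ and $\sigma\in\{\pm1\}^{r-1}$. Let $K$ be the set of edges of line $r$ that are cut in at least one of the copies $(\sigma,\pm1)$. A *gap* is a maximal interval of edges outside $K$ lying between two elements of $K$. There are no more gaps than there are runs in the two copies together.

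Suppose $\mathcal Q_{r,i}$ splits $(\sigma,+1,v)$ from $(\sigma,-1,v)$. The two copies are tied at both ends of the block containing $v$. So $K$ meets this block on each side of the vertex $v$. Thus edge $v$ lies either in $K$ or in a gap of length at most $3^{r+i}$.

Weight each such $v$ by $3^{-(r+i)}$ and sum over $i$. The edges of $K$ contribute at most $3^{-r}|K|/2$. A gap of length $g$ contributes at most $\sum_{i:\,3^{r+i}\ge g}g\,3^{-(r+i)}\le3/2$. Averaging gives
$$
\sum_i\mathrm{Ver}_{r,i}\le3^{-r}z_r+3R_r .
$$
Summing over $r$ and using (8) gives at most $z_L/2+9z_L/2$. ∎

### 5.2 The Lower Bounds in Parts (a) and (c)

Take $N=L=\lfloor c\log n\rfloor$, with $c$ small enough that $|Y|+2L^2\le n$. Define
$$
g_{r,i}(\sigma,u)=\sigma_r\operatorname{dist}(u_r,3^{r+i}\mathbb Z).
$$
This function agrees on points tied at step $(r,i)$ or later. It changes by at most $1$ between $(\sigma,u)$ and $(\sigma,u+1)$. When $u_r$ lies in the middle third of a block, changing $\sigma_r$ changes it by at least $2\cdot3^{r+i-1}$.

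Number the steps $1,\dots,J$, where $J=L^2$, and consider
$$
d^{\max}_s(e)=\max_{j\le s}g_j[e],\qquad d^{\mathrm{Euc}}_s(e)=\Big(\sum_{j\le s}g_j[e]^2\Big)^{1/2}.
$$
Both families have $\mathrm{Ver}_{r,i}\ge2/9$ at every step. Also $\mathrm{Hor}(d^{\max})\le1$ and $\mathrm{Hor}(d^{\mathrm{Euc}})\le L$. By Lemma 5.1, their hierarchical distortions, read in reverse order, are at least $2L^2/45$ and $2L/45$. The first bound proves (c).

For (a), we realize $d^{\mathrm{Euc}}$ as a limit of diffusion distances. If needed, duplicate points of $Y$ to reach exactly $n-2J$ points. Add states $(j,+)$ and $(j,-)$ for $1\le j\le J$. Choose $B>\max|g_j|$ and use the symmetric weights
$$
\mathbf W\big(y,(j,\pm)\big)=\kappa\Big(1\pm\frac{g_j(y)}B\Big),\quad \mathbf W\big((j,+),(j,-)\big)=\varepsilon_j,\quad \mathbf W\big((j,\pm),(j,\pm)\big)=1-\varepsilon_j,
$$
where $\kappa>0$, $0<\varepsilon_j<1/2$, and all other weights are zero. The random walk is irreducible, aperiodic and reversible.

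Fix $t\ge1$ and let $\kappa\to0$. For $y,y'\in Y$, we have $\pi(y')\asymp\kappa$ and $\mathbf P^t(y,y')=O(\kappa)$. So the coordinates in $Y$ contribute $O(\kappa)$ to the squared diffusion distance. Meanwhile $\pi(j,\pm)\to1/(2J)$ and
$$
\mathbf P^t\big(y,(j,\pm)\big)\to\frac1{2J}\Big(1\pm(1-2\varepsilon_j)^{t-1}\frac{g_j(y)}B\Big).
$$
Thus, for pairs in $Y$,
$$
D_t^{(2)}(e)^2\to\frac1{JB^2}\sum_j(1-2\varepsilon_j)^{2t-2}g_j[e]^2 .
$$

Now take $\varepsilon_j=R^{-2(J-j)-2}$ and $t_s=R^{2(J-s)+1}$, and let the integer $R$ tend to infinity. Then $\varepsilon_jt_s\to0$ for $j\le s$, and $\varepsilon_jt_s\to\infty$ for $j>s$. At the decreasing times $t_s$, the diffusion distances therefore converge to $d_s^{\mathrm{Euc}}/(B\sqrt J)$. Since (2) passes to restrictions and limits, (a) follows. ∎

### 5.3 The Lower Bound in Part (b)

We construct a martingale that keeps the expected length of each edge equal to $1$, while opening the copies by a relative amount of order $1/\sqrt L$ at every step.

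Write the label of an edge of line $r$ in base three:
$$
v=3^r\sum_{k=1}^Na_k3^{k-1}+\sum_{k=1}^rc_k3^{r-k},\qquad a_k,c_k\in\{0,1,2\}.
$$
Folding deletes the digit $c_r$. A block at step $(r,i)$ fixes $a_{i+1},\dots,a_N$.

Let $\eta_r\in\{0,1,2\}$, $\tau_r\in\{\pm1\}$ and $\xi_{r,k}\in\{\pm1\}$ be independent and uniform. Put $m=\lceil2\sqrt L\rceil$, and define absorbed random walks by
$$
y_{0,k}=0,\qquad y^{\pm}_{r,k}=y_{r-1,k}\pm\frac{\xi_{r,k}}m\mathbf 1_{\{|y_{r-1,k}|<1\}},\qquad y_{r,k}=y_{r,k}^{\tau_r}.
$$
They take values in $\frac1m\mathbb Z\cap[-1,1]$. Given $\tau$, they are independent for different $k$ and have mean zero and second moment at most $L/m^2\le1/4$. In particular, $\mathbb P(|y_{r,k}|<1\mid\tau)\ge3/4$.

Let $\psi(y,a)=1+(1-a)y$. This is non-negative for $|y|\le1$, and $\sum_{a=0}^2\psi(y,a)=3$. Let $\chi(c)=(-1)^c$ and $\Theta_r(\sigma)=\prod_{k<r}2\cdot\mathbf 1_{\{\sigma_k=\tau_k\}}$. Define
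$$
M_{r,i}(\sigma,u)=\Theta_r(\sigma)\sum_{v<u_r}\ \prod_{k\le r}3\chi(c_k)\mathbf 1_{\{c_k=\eta_k\}}\ \prod_{k\le i}\psi(y_{r,k}^{\sigma_r},a_k)\ \prod_{k>i}\psi(y_{r-1,k},a_k),
$$
where the digits are those of $v$. This is a function of
$$
Z_{r,i}=\big((\tau_k)_{k<r},\ (\eta_k)_{k\le r},\ (y_{r-1,k})_{k\le N},\ (\xi_{r,k})_{k\le i}\big),
$$
which takes at most $6^L(4m+2)^N$ values. Put $d_{r,i}(e)=\mathbb E\,M_{r,i}[e]$.

**Lemma 5.2.** *The conditional expectation of $M$ at each step after the first, given $Z$ at the preceding step, is $M$ at the preceding step. The family $d$ vanishes on tied pairs, $\mathrm{Hor}(d)=1$, and $\mathrm{Ver}_{r,i}(d)\ge1/(6m)$.*

*Proof.* Within a stage, $M_{r,i}$ is affine in the new sign $\xi_{r,i}$, and averaging over this sign gives $M_{r,i-1}$.

To pass from $(r,1)$ to $(r-1,N)$, first average over $\xi_{r,1}$. Next average over $\eta_r$, which turns the factor $3\chi(c_r)\mathbf 1_{\{c_r=\eta_r\}}$ into $\chi(c_r)$. For any function $h$,
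$$
\sum_{v<u_r}\chi(c_r)\,h(\lfloor v/3\rfloor)=\sum_{v'<\phi(u_r)}h(v'),
$$
so the sum becomes one over line $r-1$. Finally average over $\tau_{r-1}$. This removes the last factor of $\Theta_r$ and replaces $y_{r-1,k}$ by $y_{r-1,k}^{\sigma_{r-1}}$. The result is $M_{r-1,N}$.

The value $M_{r,i}(\sigma,u)$ depends on the point only through $\sigma_1,\dots,\sigma_r$ and $u_r$. If $u_r$ is a multiple of $3^{r+i}$, the sum runs over complete blocks. Each of the digits $a_1,\dots,a_i$ then contributes the factor $3$, whatever $\sigma_r$ is. So $d$ vanishes on tied pairs.

At the last step, the difference across an edge is a single summand, multiplied by $\Theta_L$. Its absolute value has expectation $1$, as one sees by conditioning on $\tau$. Hence $\mathrm{Hor}(d)=1$.

Now let $v$ have digit $a_i=1$, as one third of all $v$ do. We compute the coefficient of $\xi_{r,i}$ in $M_{r,i}$ at $u_r=v$. Each edge enters with the factor $1-a_i$. So complete blocks contribute zero, and in the block of $v$ only the edges with $a_i=0$ contribute. All of these precede $v$. The coefficient is therefore
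$$
\frac{\sigma_r}m\,\mathbf 1_{\{|y_{r-1,i}|<1\}}\,\Theta_r(\sigma)\,3^{r+i-1}\prod_{k\le r}\chi(\eta_k)\prod_{k>i}\psi(y_{r-1,k},a_k).
$$
The difference between the two copies has the form $G+\xi_{r,i}\Delta$. Here $G$ and $\Delta$ are independent of $\xi_{r,i}$, and $|\Delta|$ is twice the absolute value of this coefficient. Thus
$$
\mathbb E|G+\xi_{r,i}\Delta|\ge\mathbb E|\Delta|\ge\frac2m\cdot\frac34\cdot3^{r+i-1}.
$$
Averaging over $v$ gives $\mathrm{Ver}_{r,i}(d)\ge1/(6m)$. ∎

By Lemma 5.1, this family has hierarchical distortion at least $NL/(30m)\ge N\sqrt L/90$. It remains to realize it by a chain.

Number the steps $1,\dots,J$, where $J=NL$, and choose $B>\max|M|$. Layer $0$ of the state space is $Y$. For $1\le t\le J$, layer $t$ consists of the pairs $(z,\varepsilon)$, where $z$ is a value of $Z_{J+1-t}$ of positive probability and $\varepsilon=\pm1$. Write $M_j(y;z)$ for the value of $M_j(y)$ when $Z_j=z$.

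Define a kernel $\mathbf K$ from each layer to the next. From $y\in Y$, it moves to $(z,\varepsilon)$ with probability
$$
\tfrac12\,\mathbb P(Z_j=z)\Big(1+\frac{\varepsilon M_j(y;z)}B\Big),\qquad j=J. \tag{9}
$$
From a state $(z,\varepsilon)$ belonging to step $j>1$, it moves to $(z',\varepsilon)$ with probability $\mathbb P(Z_{j-1}=z'\mid Z_j=z)$. By Lemma 5.2 and induction, the law after $t$ moves from $y$ is (9) with $j=J+1-t$. So the $\ell^1$ distances at time $t$ on $Y$ are exactly $d_{J+1-t}/B$.

To obtain a reversible chain, give each pair $u,v$ in layers $t,t+1$ the symmetric weight $1+R^{t+1}\mathbf K(u,v)$. Give all other pairs, including loops, weight $1$. As $R\to\infty$, the rows of the random walk in layers $0,\dots,J-1$ converge to those of $\mathbf K$. The distances on $Y$ at times $1,\dots,J$ converge accordingly.

The number of states is at most
$$
2^L(3^{N+L}+1)+2NL\cdot6^L(4m+2)^N .
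$$
For a small constant $c$, this is at most $n$ when $L=\lfloor c\log n\rfloor$ and $N=\lfloor c\log n/\log\log n\rfloor$. Duplicating points of $Y$ gives exactly $n$ states. The bound $N\sqrt L/90$ proves (b), and completes the proof of Theorem 3.1. ∎

## 6 Conclusions and Future Work

Diffusion time indexes a hierarchy on every dataset, provided the hierarchy is random and a polylogarithmic distortion is accepted. Theorem 3.1 determines the exponent of this distortion for both standard diffusion distances. The MELD model describes times at which the hierarchy is essentially deterministic.

Several questions remain. The factors of $\log\log n$ in the upper bounds come only from Lemma 4.1, and we do not know whether they can be removed. Our chains in Section 5 have very uneven degrees, so graphs with comparable degrees may have smaller distortion. The splitting procedure is explicit once the weights are given, but the weights come from a minimax argument, and we make no claim about running time. Finally, a dendrogram need not arise from a coupling, so the optimal factor in Corollary 3.2 remains open.

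## References

[And17] A. Andoni. High frequency moments via max-stability. *ICASSP*, 2017.

[AS19] O. Angel and Y. Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632.

[Bar96] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. *FOCS*, 1996.

[CH26] C. Coester and Y. Huang. Online monotone metric embeddings. arXiv:2604.27059.

[Cha02] M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.

[CL06] R. R. Coifman and S. Lafon. Diffusion maps. *Appl. Comput. Harmon. Anal.* 21, 2006.

[CZ20] S. Chechik and T. Zhang. Dynamic low-stretch spanning trees in subpolynomial time. *SODA*, 2020.

[Dav70] B. Davis. On the integrability of the martingale square function. *Israel J. Math.* 8, 1970.

[FGH21] S. Forster, G. Goranci and M. Henzinger. Dynamic maintenance of low-stretch probabilistic tree embeddings with applications. *SODA*, 2021. arXiv:2004.10319.

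[FRT04] J. Fakcharoenphol, S. Rao and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. System Sci.* 69, 2004.

[GNC10] M. Gavish, B. Nadler and R. R. Coifman. Multiscale wavelets on trees, graphs and high dimensional data. *ICML*, 2010.

[GNRS04] A. Gupta, I. Newman, Y. Rabinovich and A. Sinclair. Cuts, trees and $\ell_1$-embeddings of graphs. *Combinatorica* 24, 2004.

[Gri75] D. Griffeath. A maximal coupling for Markov chains. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 31, 1975.

[Has26] S. Hashemian. Topological equivalence of spectral and density cluster hierarchies. arXiv:2610.31909.

[Ind01] P. Indyk. On approximate nearest neighbors under $\ell_\infty$ norm. *J. Comput. System Sci.* 63, 2001.

[KT02] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *J. ACM* 49, 2002.

[LA19] C. T. Li and V. Anantharam. Pairwise near-maximal grand coupling of Brownian motions. arXiv:1912.06956.

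[LC16] W. Leeb and R. R. Coifman. Hölder–Lipschitz norms and their duals on spaces with semigroups, with applications to earth mover's distance. *J. Fourier Anal. Appl.* 22, 2016.

[Mey89] C. D. Meyer. Stochastic complementation, uncoupling Markov chains, and the theory of nearly reducible systems. *SIAM Review* 31, 1989.

[MM19] M. Maggioni and J. M. Murphy. Learning by unsupervised nonlinear diffusion. *J. Mach. Learn. Res.* 20, 2019.

[MP21] J. M. Murphy and S. L. Polk. A multiscale environment for learning by diffusion. arXiv:2102.00500.

[Sey95] P. D. Seymour. Packing directed circuits fractionally. *Combinatorica* 15, 1995.

[TLD26] Tight low-diameter decompositions and tree embeddings in partially dynamic graphs. arXiv:2612.26914.
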